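# Sharp bounds for the probability of point separation in logistic regression on Hilbert space-valued variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic regression on a Hilbert space-valued variable of full rank, fitted from $n$ observations in a $k$-dimensional subspace. We bound the probability of point separation for all $n$ and $k$, using only the law of the linear predictor. For each such law, a single design attains the exponent of the bound whenever $(\rho n-k)/\sqrt n\to\infty$, where $\rho$ is twice the mean Bernoulli variance. In the remaining range we find the limit of the worst-case probability, which is a Gaussian distribution function with explicit variance.

*Keywords:* Point separation; Functional data analysis; Logistic regression; Large deviations; Upper bound theorem

## 1. Introduction

Albert and Anderson (1984) showed that the logistic likelihood has a unique maximizer exactly when the two groups of sample points cannot be separated by a hyperplane. For labels that are fair coin tosses, the probability of separation follows from Wendel (1962) and Cover (1965) and is the same for all designs in general position. In the presence of a signal it depends on the design. Candès and Sur (2020) located a phase transition for Gaussian covariates, Tang and Ye (2020) treated elliptical ones, and Kuchelmeister (2024) gave finite-sample formulas in the Gaussian case. Chardon et al. (2024) found the required sample size up to constants for Gaussian designs, and up to logarithmic factors for designs satisfying tail and margin conditions.

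Such conditions are hard to justify for functional data. Kazakevičiūtė and Olivo (2017) assumed only that the covariate is of full rank. They proved that the probability $q_{kn}$ of separation of $n$ points projected on $k$ dimensions satisfies

$$q_{kn}\le 2\binom n{k-1}q^{\,n-k+1}\tag{1}$$

for some $q<1$, and deduced that $q_{kn}\to0$ if $k/n\to0$. The strongest result for arbitrary designs that we know in the literature is due to Hayakawa et al. (2023), who build on Wagner and Welzl (2001) and work with the Tukey depth. When the true parameter lies in the fitted subspace, this depth is the Bayes error $L$, and their theorem gives $q_{kn}\le2^{-k}$ for $n\ge3k/L$. Neither work determines how large $q_{kn}$ can be for a given signal.

This paper makes two contributions, both under the full rank assumption. Write $p$ for the conditional probability of the label $1$, and $\rho=2\mathsf E\,p(1-p)$. First, we replace (1) by

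$$q_{kn}\le 2\inf_{0<z\le1}z^{1-k}\left(\mathsf E\,\frac{1+\sqrt{1-4p(1-p)(1-z^2)}}2\right)^{n},$$

and we show that, for every law of $p$ that the model allows, the exponent of this bound is attained whenever $(\rho n-k)/\sqrt n\to\infty$. Second, we show that the largest possible value of $q_{kn}$ is $\Phi\big((k-\rho n)/(\sigma\sqrt n)\big)+o(1)$, uniformly in $k$, with an explicit $\sigma$. Both statements are attained by one design, built on the moment curve.

The proofs rest on a weighted relative of the upper bound theorem for polytopes (McMullen, 1970), approached through face rings as in Stanley (1975). The algebraic step, Lemma 1, combines the parity argument of van Kampen (1933) with the anisotropy method in characteristic two of Papadakis and Petrotou (2020); see also Karu and Xiao (2023). Generic linear forms supported on blocks of vertices were used by Kalai et al. (2016), and Oba (2024) proved multigraded anisotropy for balanced spheres. For a single block, a result of the same kind as Lemma 1 appears in Section 8 of the preprint *Of links and rings* (2026), which also evaluates stresses on the moment curve. We need arbitrarily many blocks and no balancedness, so we give a full proof. All longer proofs are in Appendix A.

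## 2. Logistic model in abstract Hilbert spaces

Let $E$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$, and let $E_k$ be the span of $e_1,\dots,e_k$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in E\times\{-1,1\}$ with

$$\mathsf P(Y=1\mid X)=p(X)=\frac1{1+\mathrm e^{-\langle\theta_0,X\rangle}},\qquad\theta_0\in E.$$

The logistic estimate maximizes the likelihood over $E_k$, which need not contain $\theta_0$. As in Kazakevičiūtė and Olivo (2017), we assume throughout:

**(FR)** $\mathsf P(\langle a,X\rangle=0)=0$ for every nonzero $a\in E$.

Let $\nu$ be the law of $\langle\theta_0,X\rangle$. Under (FR), either $\nu=\delta_0$ or $\nu(\{0\})=0$. We call such laws *admissible*.

For $p\in[0,1]$ and $z\ge0$ put

$$\lambda(p,z)=\frac{1+\sqrt{1-4p(1-p)(1-z^2)}}2,\qquad\Lambda(z)=\mathsf E\,\lambda(p(X),z).$$

Thus $\lambda$ is the larger root of

$$(\lambda-p)(\lambda-1+p)=p(1-p)z^2.\tag{2}$$

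The function $\Lambda$ increases from $\Lambda(0)=1-L$, where $L=\mathsf E\min(p(X),1-p(X))$, to $\Lambda(1)=1$. The function $\psi(s)=\log\Lambda(\mathrm e^s)$ is smooth on $\mathbb R$. With $v=p(X)(1-p(X))$, a Taylor expansion gives

$$\psi'(0)=\rho=2\mathsf Ev,\qquad\psi''(0)=\sigma^2=2\rho-\rho^2-8\mathsf Ev^2.$$

Since $0<v\le1/4$, we have $\sigma^2\ge\rho(1-\rho)>0$. The number $\rho$ is the nearest neighbour risk of Cover and Hart (1967), and $L\le\rho\le2L(1-L)$. Finally, let

$$I(\kappa)=\sup_{s\le0}\{s\kappa-\psi(s)\},\qquad\kappa\ge0.$$

All these quantities depend on $\nu$ alone.

## 3. Separability of sample points

The sample is *$k$-separable* if some nonzero $a\in E_k$ satisfies $Y_i\langle a,X_i\rangle\ge0$ for all $i$. We write $q_{kn}$ for the probability of this event.

Under (FR) these inequalities may be taken strict. Indeed, almost surely any $k$ or fewer of the projections of the $X_i$ on $E_k$ are linearly independent. The projections orthogonal to a separating vector $a$ are then independent, so some $a'\in E_k$ has $Y_i\langle a',X_i\rangle=1$ on all of them. For small $\delta>0$, the vector $a+\delta a'$ separates strictly.

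We first keep the points fixed and let only the labels be random. Let $\ell_1,\dots,\ell_n$ be arbitrary affine functions on $\mathbb R^d$, $d\ge0$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs with $\mathsf P(\varepsilon_i=1)=p_i\in[0,1]$, and put

$$\pi=\mathsf P\big(\text{some }a\in\mathbb R^d\text{ has }\varepsilon_i\ell_i(a)>0\text{ for all }i\big).$$

**Proposition 1.** *Suppose that $p_1,\dots,p_n$ take at most $r$ distinct values. There is a random variable $D$, whose law depends only on $p_1,\dots,p_n$, such that $\pi\le\mathsf P(D\le d+2r+1)$ and*

$$\Big|\log\mathsf Ez^D-\sum_{i=1}^n\log\lambda(p_i,z)\Big|\le r\,|\log z|\qquad\text{for all }z>0.$$

Applying this to many copies of the same configuration removes the terms in $r$.

**Theorem 1.** *For all $p_1,\dots,p_n$ and all $z\in(0,1]$,*

$$\pi\le z^{-d}\prod_{i=1}^n\lambda(p_i,z).$$

## 4. Probability that sample is separable

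**Theorem 2.** *If (FR) holds, then for all $n,k\ge1$,*

$$q_{kn}\le2\inf_{0<z\le1}z^{1-k}\Lambda(z)^n=2\exp\Big\{-nI\Big(\frac{k-1}n\Big)\Big\}.$$

The next statement is weaker but involves only $\rho$.

**Corollary 2.1.** *If (FR) holds and $k-1\le\rho n$, then*

$$q_{kn}\le2\exp\Big\{-\frac{(\rho n-k+1)^2}{4\rho n}\Big\}.$$

*In particular, for $\delta\in(0,1)$, we have $q_{kn}\le\delta$ whenever $n\ge\rho^{-1}\big(\sqrt{k-1}+2\sqrt{\log(2/\delta)}\big)^2$.*

For fixed $\delta$ and large $k$, the required sample size is about $k/\rho$. This is at most $k/L$, against $3k/L$ in Hayakawa et al. (2023).

**Remark 1.** Theorem 2 also improves on (1) for fixed $k$. By (2), $\lambda(p,z)\le\lambda(p,0)+z^2/(4|2p-1|)$. If $\mathsf E|2p(X)-1|^{-1}<\infty$, the choice $z=n^{-1/2}$ gives $q_{kn}=O\big(n^{(k-1)/2}(1-L)^n\big)$. This halves the power of $n$ in (1).

## 5. The least favourable design

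Fix an admissible law $\nu$. Let $Q_{kn}$ be the supremum of $q_{kn}$ over all $\theta_0$ and all distributions of $X$ that satisfy (FR) and for which $\langle\theta_0,X\rangle$ has law $\nu$.

We construct one such model, which does not depend on $n$ or $k$. Let $U$ and $V$ be independent and uniform on $(0,1)$ and $(1,2)$. If $\nu\ne\delta_0$, let $T$ be the quantile function of $\nu$ evaluated at $U$, and take $\theta_0=e_1$. If $\nu=\delta_0$, take $T=1$ and $\theta_0=0$. In both cases set

$$X=Te_1+V\sum_{m\ge0}2^{-m}U^me_{m+2}.\tag{3}$$

Then $\langle a,X\rangle=a_1T+Vf(U)$, where $f(u)=\sum_ma_{m+2}2^{-m}u^m$ is analytic for $|u|<2$. If $f\not\equiv0$, then $f(U)\ne0$ almost surely, and $\langle a,X\rangle\neq0$ almost surely because $V$ has a density and is independent of $U$. If $f\equiv0$ and $a\ne0$, then $a_1T\ne0$ almost surely. So (FR) holds. Write $q^*_{kn}$ for the probability of separation under (3).

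**Theorem 3.** *Let $\nu$ be admissible, and let $k_n\ge1$ satisfy $(\rho n-k_n)/\sqrt n\to\infty$. Then*

$$\log q^*_{k_nn}\sim\log Q_{k_nn}\sim-nI\Big(\frac{k_n-1}n\Big).$$

Thus the exponent in Theorem 2 is exact for bounded $k$, for $k$ proportional to $n$ below $\rho n$, and for moderate deviations. The next theorem covers the remaining values of $k$. Here $\Phi$ is the standard normal distribution function.

**Theorem 4.** *Let $\nu$ be admissible. As $n\to\infty$,*

$$\sup_{k\ge1}\Big|Q_{kn}-\Phi\Big(\frac{k-\rho n}{\sigma\sqrt n}\Big)\Big|\to0,$$

*and the same holds with $q^*_{kn}$ in place of $Q_{kn}$.*

For $\theta_0=0$ we have $\rho=1/2$ and $\sigma^2=1/4$, which recovers the normal approximation to Cover's formula.

## 6. Discussion

Theorem 4 gives a rule for choosing the dimension. For a fixed admissible $\nu$, the choice $k_n=\rho n+\sigma\sqrt n\,\Phi^{-1}(\delta)+o(\sqrt n)$ makes the worst-case probability of separation tend to $\delta$. The estimate exists with probability tending to one for every full rank design if and only if $(\rho n-k_n)/\sqrt n\to\infty$.

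The upper bounds do not use the logistic form of $p$, so they remain valid for other links and for misspecified models. Without (FR) they still bound the probability of strict separation.

The results have three limitations. They are sharp over designs, and a particular design may separate much less often. They do not identify the exact value of $Q_{kn}$ at finite $n$. Finally, they concern existence of the estimate only; for consistency see Kazakevičiūtė and Olivo (2018).

## Appendix A. Proofs

### A.1. A vanishing lemma

The following setting is used in Sections A.1 and A.2. Let $j\ge1$ and let $W$ be a finite set of integers. Let $u_i\in\mathbb R^{2j-1}$, $i\in W$, be in *general position*, meaning that any $2j-1$ of them are linearly independent. Any $2j$ of these vectors satisfy a linear relation, unique up to a scalar, with no zero coefficient. The signs of the coefficients split the $2j$ indices into an unordered pair $\{F,G\}$, the *Radon partition*. We call it *even* if $|F|=|G|=j$.

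Let $K$ be a family of subsets of $W$, closed under taking subsets, such that

**(R)** no even Radon partition has both of its parts in $K$.

Split $W$ into blocks $W_1,\dots,W_r$ of sizes $b_1,\dots,b_r\ge0$. Let $\mathbb F$ be the field of rational functions over $\mathbb F_2$ in indeterminates $\gamma_{gli}$, where $1\le g\le r$, $1\le l\le b_g$ and $i\in W_g$. Grade $\mathcal S=\mathbb F[x_i:i\in W]$ by the vector of degrees in the $r$ blocks. The linear forms

$$y_{gl}=\sum_{i\in W_g}\gamma_{gli}x_i$$

are another system of variables for $\mathcal S$. Let $\mathfrak a$ be the ideal generated by the monomials $x^F=\prod_{i\in F}x_i$ with $F\notin K$. For integer vectors $c,m$ with $0\le c_g\le b_g$ and $m_g\ge0$, let $h(c,m)$ be the dimension of the part of degree $m$ of

$$\mathcal S\big/\big(\mathfrak a+(y_{gl}:l\le c_g,\ g\le r)\big).$$

**Lemma 1.** *If $c_g\ge2m_g$ for all $g$ and $\sum_gm_g\ge j$, then $h(c,m)=0$.*

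*Proof.* Every monomial of degree $m$ is a multiple of one of total degree $j$, and $h$ does not increase with $c$. We may therefore assume $\sum m_g=j$ and $c=2m$. In particular $|W|\ge2j$, and $\mathbb F$ is infinite.

Let $\Gamma$ be the $2j\times|W|$ matrix of coefficients of the forms $y_{gl}$ with $l\le2m_g$, and let $v_i\in\mathbb F^{2j}$ be its columns. Let $\Omega$ be the space of linear functionals on homogeneous polynomials of total degree $j$ that vanish on all multiples of these forms. We must show that if $\omega\in\Omega$ also vanishes on $\mathfrak a$, then it vanishes on every monomial of degree $m$.

For $\omega,\omega'\in\Omega$ and $j$-element sets $F,G\subset W$, put

$$C_{\omega,\omega'}(F,G)=\omega(x^F)\,\omega'(x^G)\det\big[(v_i)_{i\in F},(v_i)_{i\in G}\big].$$

In characteristic two the order of the columns is irrelevant. The value is zero if $F$ meets $G$. If $|H|=j-1$, the definition of $\Omega$ gives $\sum_{i\in W}\omega(x^Hx_i)v_i=0$. Insert this vector in the determinant and note that the terms with $i\in H$ have a repeated column. This gives

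$$\sum_{i\notin H}C_{\omega,\omega'}(H\cup\{i\},G)=0,\qquad\sum_{i\notin H}C_{\omega,\omega'}(F,H\cup\{i\})=0.\tag{4}$$

Define $\Psi(\omega)=\sum C_{\omega,\omega}(F,G)$, the sum being over all even Radon partitions $\{F,G\}$.

*Step 1: $\Psi$ does not depend on the vectors $u_i$.* Two configurations in general position can be joined through a generic third one by moving one vector at a time along a polygonal path. The hyperplanes spanned by $2j-2$ of the resting vectors are distinct, so the path can be chosen to cross them transversally and one at a time.

At a crossing, exactly one set $Z$ of $2j-1$ vectors is dependent. The coefficients of the relation on a $2j$-element set are, up to sign, its maximal minors. Hence only the partitions of the sets $Z\cup\{i\}$ change, and in each of them only the coefficient of $i$ changes sign. The other coefficients are nonzero at the crossing, and there they form the unique relation on $Z$. Let $\{A,B\}$ be the partition of $Z$ given by its signs.

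For every $i\notin Z$, the partition of $Z\cup\{i\}$ switches between $\{A\cup\{i\},B\}$ and $\{A,B\cup\{i\}\}$. Even partitions are involved only if, after relabelling, $|A|=j-1$ and $|B|=j$. In that case $\Psi(\omega)$ changes by $\sum_{i\notin Z}C_{\omega,\omega}(A\cup\{i\},B)$. This is zero by (4), since the terms with $i\in B$ vanish.

We may thus compute $\Psi$ with $u_i=(1,i,\dots,i^{2j-2})$. For these vectors the signs in every relation alternate. So each $2j$-element set contributes one term, in which $F$ and $G$ interlace.

*Step 2: $\Psi$ is additive.* The difference $\Psi(\omega+\omega')-\Psi(\omega)-\Psi(\omega')$ is the sum of $C_{\omega,\omega'}(F,G)$ over ordered interlacing pairs. Fix $F$. Order $W$ cyclically and cut it into $j$ arcs, each beginning at a point of $F$. A $j$-element set $G$ disjoint from $F$ interlaces $F$ exactly when it has one point in each arc.

Sum the second identity in (4) over all $H$ that have one point in each of the first $j-1$ arcs. A set $G$ with one point in every arc appears once, and every other set that appears does so twice. Hence the terms with the given $F$ add up to zero.

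*Step 3: a formula for $\Psi$.* For a map $\varphi:\{1,\dots,2j\}\to W$, write $\Gamma^\varphi=\prod_{l}\Gamma_{l,\varphi(l)}$. Call $\varphi$ *paired* if all its fibres have even size, and in that case put $x_\varphi=\prod_ix_i^{|\varphi^{-1}(i)|/2}$. We claim that

$$\Psi(\omega)=\sum_{\varphi\text{ paired}}\Gamma^\varphi\,\omega(x_\varphi)^2,\qquad\omega\in\Omega.\tag{5}$$

Both sides are additive and homogeneous of degree two. Since $\mathbb F$ is infinite, a polynomial vanishing on $\ker\Gamma$ lies in the ideal generated by the rows of $\Gamma$. So $\Omega$ is spanned by the evaluations at points $\alpha\in\ker\Gamma$, and it suffices to check (5) for these.

Put $\beta(\varphi)=\prod_l\Gamma_{l,\varphi(l)}\alpha_{\varphi(l)}$. Expanding the determinants, the left side of (5) is the sum of $\beta(\varphi)$ over injective $\varphi$. The right side is the sum of $\beta(\varphi)$ over paired $\varphi$. Consider

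$$\Sigma=\sum_{\tau}\ \sum_{\varphi:\ \varphi\circ\tau=\varphi}\beta(\varphi),$$

where $\tau$ runs over the permutations of $\{1,\dots,2j\}$ with $\tau^2=\mathrm{id}$.

For fixed $\varphi$, the permutations preserving $\varphi$ form a product of symmetric groups. Pairing each element with its inverse shows that the number of solutions of $\tau^2=\mathrm{id}$ has the parity of the order of this group. That order is odd exactly when $\varphi$ is injective. So $\Sigma$ equals the left side of (5).

If $\tau$ has a fixed point $l$, the inner sum contains the factor $\sum_i\Gamma_{li}\alpha_i=0$. The number of $\tau$ without fixed points that preserve $\varphi$ is zero unless $\varphi$ is paired. In that case it is the odd number $\prod(|\varphi^{-1}(i)|-1)!!$, the product being over the nonempty fibres. So $\Sigma$ also equals the right side of (5).

*Step 4.* Let $\omega\in\Omega$ vanish on $\mathfrak a$. Computing $\Psi$ with the original vectors $u_i$ and using (R), we get $\Psi(\omega)=0$. The nonzero $\Gamma^\varphi$ are distinct squarefree monomials in the $\gamma_{gli}$. They are therefore linearly independent over the subfield of squares $\mathbb F_2(\gamma_{gli}^2)$. By (5), $\omega(x_\varphi)=0$ for each paired $\varphi$ with $\Gamma^\varphi\ne0$. Every monomial of degree $m$ is such an $x_\varphi$: assign the $2m_g$ rows of block $g$, two at a time, to its $m_g$ factors in that block. ∎

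### A.2. Probability that a random set belongs to $K$

Consider a walk started at $0$ whose independent steps equal $2$ with probability $t$ and $1$ otherwise. Let $\zeta(b,t)$ be the number of steps of length $2$ made up to the first time its position is at least $b$.

**Lemma 2.** *Let $J\subset W$ contain each $i\in W_g$ independently with probability $t_g\in[0,1]$. Let $\zeta_1,\dots,\zeta_r$ be independent, with $\zeta_g$ distributed as $\zeta(b_g,t_g)$. Then*

$$\mathsf P(J\in K)\le\mathsf P\Big(\sum_g\zeta_g\le j-1+r\Big).$$

*Proof.* For an array $f=(f_{gl})_{l\le b_g}$ of nonnegative integers, define

$$\xi_g(f)=\max\Big\{w\in\mathbb Z_{\ge0}:\sum_{l>2w}f_{gl}\ge w\Big\}.$$

Let $h^*(c,m)$ count the arrays with $f_{gl}=0$ for $l\le c_g$, with $\sum_lf_{gl}=m_g$ for all $g$, and with $\sum_g\xi_g(f)<j$. We prove $h(c,m)\le h^*(c,m)$ by induction on $\sum_g(m_g+b_g-c_g)$.

Suppose first that $c_g\ge2m_g$ for all $g$. Then $\xi_g(f)=m_g$ for every array meeting the first two conditions. If $\sum m_g\ge j$, Lemma 1 gives $h(c,m)=0$. Otherwise $h^*(c,m)$ counts all monomials of degree $m$ in the remaining variables $y_{gl}$, and these span the quotient.

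Suppose now that $c_g<2m_g$ for some $g$. If $c_g=b_g$, no variable of that block remains and $h(c,m)=0$. Otherwise let $1_g$ be the $g$th unit vector. Multiplication by $y_{g,c_g+1}$ gives

$$h(c,m)\le h(c+1_g,m)+h(c,m-1_g).$$

The same relation holds for $h^*$ with equality. Indeed, the first term counts the arrays with $f_{g,c_g+1}=0$. In the other arrays, lowering this entry by one does not change $\xi_g$. If $2w>c_g$, the entry is absent from $\sum_{l>2w}f_{gl}$. If $2w\le c_g$, that sum becomes $m_g-1$, which is still at least $w$. This completes the induction.

Both sides of the asserted inequality are polynomials in the $t_g$, so we may assume $t_g<1$. Give the variables $x_i$ independent geometric exponents, taking the value $w$ with probability $(1-t_g)t_g^w$ in block $g$. The support of the resulting monomial is distributed as $J$. The monomials with support in $K$ form a basis of $\mathcal S/\mathfrak a$. Hence

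$$\mathsf P(J\in K)=\sum_mh(0,m)\prod_g(1-t_g)^{b_g}t_g^{m_g}\le\mathsf P\Big(\sum_g\xi_g(f)\le j-1\Big),$$

where the $f_{gl}$ are now independent geometric variables of the same kind.

Realize $f_{g,b_g},f_{g,b_g-1},\dots,f_{g,1}$ as the numbers of long steps before the first, and between successive, short steps of the walk with $t=t_g$. For $w\ge1$, we have $\xi_g\ge w$ exactly when at most $b_g-2w-1$ short steps precede the $w$th long step. This means that the $w$th long step ends at a position not exceeding $b_g-1$. Therefore $\zeta_g\le\xi_g+1$, and the lemma follows. ∎

### A.3. Proofs of the upper bounds

*Proof of Proposition 1.* Group the indices into at most $r$ blocks by the value of $p_i$. Changing the signs of both $\ell_i$ and $\varepsilon_i$ where necessary, we may assume $\mathsf P(\varepsilon_i=-1)=\eta_i=\min(p_i,1-p_i)$.

Add a dummy coordinate if $d$ is odd, so that the dimension is $2j-2\le d+1$. Write $\ell_i(a)=\langle u_i,(a,1)\rangle$ with $u_i\in\mathbb R^{2j-1}$. A small perturbation of the $u_i$ preserves each of the finitely many solvable strict systems. We may therefore assume general position.

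Let $\chi$ be the indicator that a set is nonempty. For a convex set $C$ and an affine function $\ell$,

$$\chi(C\cap\{\ell>0\})+\chi(C\cap\{\ell<0\})\le\chi(C\cap\{\ell=0\})+\chi(C).$$

Apply this for $i=1,\dots,n$ in turn, conditionally on the other constraints. The probability of solvability does not decrease when the $i$th constraint is replaced, independently for each $i$, by

- $\ell_i>0$ with probability $1-2\eta_i$;
- $\ell_i=0$ with probability $\eta_i$;
- no constraint with probability $\eta_i$.

Let $W$ be the set of constrained indices and $J\subset W$ the set of equalities. Given $W$, the set $J$ contains each $i\in W$ independently with probability $t_i=\eta_i/(1-\eta_i)$. If the new system is solvable, then $J$ belongs to

$$K=\{F\subset W:\text{ some }a\text{ has }\ell_i(a)=0\text{ on }F\text{ and }\ell_i(a)\ge0\text{ on }W\}.$$

This family is closed under taking subsets, and it satisfies (R). Indeed, let $\{F,G\}$ be a Radon partition, so that $\sum_Fc_i\ell_i=\sum_Gc_i\ell_i$ with all $c_i>0$. If $a$ witnessed $F\in K$, all $\ell_i$ with $i\in F\cup G$ would vanish at $a$. Then $(a,1)$ would be orthogonal to a spanning set, which is impossible.

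Apply Lemma 2 given $W$, and put $D=2\sum_g\zeta_g$. The law of $D$ depends only on the $p_i$, and

$$\pi\le\mathsf P(D\le2j-2+2r)\le\mathsf P(D\le d+2r+1).$$

It remains to estimate $\mathsf Ez^D$. Let $\mu=\mu(t,z)$ be the positive root of $\mu^2=(1-t)\mu+tz^2$. It lies between $1$ and $z$. The numbers $(1-t)/\mu$ and $tz^2/\mu^2$ add up to one, so they are the step probabilities of another walk. Summing its probabilities over all stopped paths gives $\mathsf E[z^{2\zeta(b,t)}\mu^{-B}]=1$, where $B\in\{b,b+1\}$ is the final position. Hence

$$\big|\log\mathsf Ez^{2\zeta(b,t)}-b\log\mu\big|\le|\log z|.$$

So $\mathsf E[z^D\mid W]$ is within a factor $\mathrm e^{r|\log z|}$ of $\prod_{i\in W}\mu(t_i,z)$. The mean of this product is $\prod_i\big(\eta_i+(1-\eta_i)\mu(t_i,z)\big)$. Substitution shows that the $i$th factor is the larger root of (2) for $p=p_i$, that is, $\lambda(p_i,z)$. ∎

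*Proof of Theorem 1.* Take $N$ copies of the system, with independent signs, each acting on its own factor of $(\mathbb R^d)^N$. The joint system is solvable with probability $\pi^N$, and its sign probabilities take at most $n$ values. For $z\le1$, Proposition 1 and Markov's inequality give

$$\pi^N\le z^{-(Nd+3n+1)}\prod_i\lambda(p_i,z)^N.$$

Take $N$th roots and let $N\to\infty$. ∎

*Proof of Theorem 2.* Condition on $X_1,\dots,X_n$. The labels are then independent with probabilities $p(X_i)$. The strictly separating vectors form an open cone in $E_k$. If it is nonempty, it contains a vector with first coordinate $1$ or $-1$. Each of the two cases is an affine system with $d=k-1$. By Theorem 1, the conditional probability of separation is at most $2z^{1-k}\prod_i\lambda(p(X_i),z)$. Now take expectations. ∎

*Proof of Corollary 2.1.* Since $\sqrt{1-x}\le1-x/2$, we have $\Lambda(z)\le1-\rho(1-z^2)/2$. For $s\ge0$, the inequality $1-\mathrm e^{-2s}\ge2s-2s^2$ then gives $\psi(-s)\le-\rho(s-s^2)$. Taking $s=(\rho-\kappa)/(2\rho)$ yields

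$$I(\kappa)\ge\frac{(\rho-\kappa)^2}{4\rho},\qquad0\le\kappa\le\rho.\tag{6}$$

This proves the first claim. The second follows from $(\rho n-k+1)/\sqrt{\rho n}\ge\sqrt{\rho n}-\sqrt{k-1}$. ∎

### A.4. Proofs of sharpness

In the model (3), order the sample by the values $U_i$, and let $R_n$ be the number of sign changes in the resulting sequence of labels. If $R_n\le k-2$, some polynomial of degree at most $k-2$ has the sign $Y_i$ at every $U_i$. Its coefficients give a separating vector in $E_k$. Also, $e_1$ separates the sample with probability $\Lambda(0)^n$. Therefore

$$Q_{kn}\ge q^*_{kn}\ge\max\{\mathsf P(R_n\le k-2),\ \Lambda(0)^n\}.\tag{7}$$

**Lemma 3.** *For every $M>0$ there is a constant $C$ such that $|\log\mathsf E\,\mathrm e^{sR_n}-n\psi(s)|\le C|s|$ for all $n$ and all $|s|\le M$.*

*Proof.* Put $z=\mathrm e^s$. Given the $U_i$, the ordered labels are independent, with probabilities $p_1\le\dots\le p_n$. Hence

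$$\mathsf E[z^{R_n}\mid U_1,\dots,U_n]=(p_1,1-p_1)\,A(p_2)\cdots A(p_n)\binom11,\qquad A(p)=\begin{pmatrix}p&z(1-p)\\zp&1-p\end{pmatrix}.$$

By (2), $A(p)$ has the eigenvalue $\lambda=\lambda(p,z)$, with right eigenvector

$$w(p)=\big(\lambda-(1-z)(1-p),\ \lambda-(1-z)p\big)^{\top}.$$

The entries of $w$ are positive and smooth on $[0,1]\times(0,\infty)$, and both equal $1$ when $z=1$. For $|s|\le M$, their logarithms, the $p$-derivatives of their logarithms, and $\log\lambda$ are therefore $O(|s|)$, uniformly in $p$.

Replace $(1,1)^\top$ by $w(p_n)$ and multiply from the right, replacing $w(p_{i+1})$ by $w(p_i)$ before applying $A(p_i)$. The matrices are nonnegative, so this replacement changes the result by a factor $\exp\{O(|s|(p_{i+1}-p_i))\}$. The increments $p_{i+1}-p_i$ add up to at most one. Thus the conditional expectation is $\mathrm e^{O(|s|)}\prod_i\lambda(p_i,z)$. This product does not depend on the ordering and has mean $\Lambda(z)^n$. ∎

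We use the Gärtner–Ellis theorem in the following form (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $c_n\to\infty$ and that $c_n^{-1}\log\mathsf E\,\mathrm e^{c_nsZ_n}$ converges for every real $s$ to a finite differentiable function with Legendre transform $I^*$. Then $\liminf c_n^{-1}\log\mathsf P(Z_n\in O)\ge-\inf_OI^*$ for every open set $O$.

*Proof of Theorem 3.* Put $I_n=I((k_n-1)/n)$. By (6), $nI_n\to\infty$. In view of Theorem 2, it suffices to prove $\log q^*_{k_nn}\ge-(1+o(1))nI_n$. Passing to subsequences, we may assume $k_n/n\to\kappa\in[0,\rho]$.

The function $I$ is convex, lower semicontinuous and bounded by $I(0)=-\log\Lambda(0)$. Hence it is continuous on $[0,\infty)$. If $\kappa=0$, the claim follows from the second bound in (7).

Let $0<\kappa<\rho$. By Lemma 3, $\psi$ is convex and the Gärtner–Ellis theorem applies to $Z_n=R_n/n$ with $c_n=n$. Since $\psi'(0)=\rho$, we have $I^*=I$ on $[0,\rho]$. So

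$$\liminf n^{-1}\log\mathsf P(R_n\le k_n-2)\ge-I(x)$$

for each $x\in(0,\kappa)$. Let $x\uparrow\kappa$ and use (7).

Let $\kappa=\rho$, and put $a_n=\rho n-k_n$, so that $a_n/n\to0$ and $a_n^2/n\to\infty$. By Lemma 3, the theorem applies to $Z_n=(R_n-\rho n)/a_n$ with $c_n=a_n^2/n$ and limit function $\sigma^2s^2/2$. This gives

$$\log\mathsf P(R_n\le k_n-2)\ge-(1+o(1))\frac{a_n^2}{2\sigma^2n}.$$

Taking $s=-a_n/(\sigma^2n)$ in the definition of $I$ gives $nI_n\ge(1+o(1))a_n^2/(2\sigma^2n)$. The claim follows from (7). ∎

*Proof of Theorem 4.* Pointwise convergence of moment generating functions on $\mathbb R$ to that of a normal law implies convergence in distribution (Curtiss, 1942). The distribution functions then converge uniformly, because the limit is continuous. By Lemma 3, $(R_n-\rho n)/\sqrt n$ converges in this way to $N(0,\sigma^2)$. With (7), we obtain, uniformly in $k$,

$$Q_{kn}\ge q^*_{kn}\ge\Phi\Big(\frac{k-\rho n}{\sigma\sqrt n}\Big)-o(1).$$

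For the upper bound, take any model satisfying (FR) with the given $\nu$, and put $N=\lceil n^{1/3}\rceil$. Round each $p(X_i)$, independently and at random, to one of its neighbours $P_i$ in $\{0,1/N,\dots,1\}$, so that $\mathsf E[P_i\mid X_i]=p(X_i)$. Then draw $Y_i=1$ with probability $P_i$. This leaves the law of the pairs $(X_i,Y_i)$ unchanged.

Condition on all $(X_i,P_i)$ and apply Proposition 1 with $d=k$ and $r=N+1$ to the functions $a\mapsto\langle a,X_i\rangle$ on $E_k$. Averaging gives a random variable $D_n$ with

$$q_{kn}\le\mathsf P(D_n\le k+2N+3),\qquad\big|\log\mathsf Ez^{D_n}-n\log\mathsf E\lambda(P_1,z)\big|\le(N+1)|\log z|.$$

The law of $D_n$ depends only on $\nu$ and $n$, so the first inequality also bounds $Q_{kn}$.

Since $\lambda(p,1)=1$ for all $p$, we have $\partial_p^2\lambda(p,z)=O(|\log z|)$ uniformly in $p$ for $z$ near $1$. The rounding is unbiased and has variance at most $1/(4N^2)$. Taylor's formula therefore gives

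$$\mathsf E\lambda(P_1,z)=\Lambda(z)+O(|\log z|/N^2).$$

For fixed real $s$ and $z=\mathrm e^{s/\sqrt n}$, it follows that

$$\log\mathsf E\,\mathrm e^{s(D_n-\rho n)/\sqrt n}=n\psi\Big(\frac s{\sqrt n}\Big)-s\rho\sqrt n+O\Big(\frac N{\sqrt n}+\frac{\sqrt n}{N^2}\Big)\to\frac{\sigma^2s^2}2.$$

Thus $(D_n-\rho n)/\sqrt n$ also converges to $N(0,\sigma^2)$. Since $N=o(\sqrt n)$, we conclude that $Q_{kn}\le\Phi\big((k-\rho n)/(\sigma\sqrt n)\big)+o(1)$, uniformly in $k$. ∎
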